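# The Minimax Rate of Closed-Loop Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online planning with a generative model in a discounted Markov Decision Process with $K$ actions and an arbitrary state space. The optimal rate is known for open-loop policies, but for closed-loop policies the upper and lower bounds differ by a power of the accuracy. We close this gap up to logarithmic factors. For every $K\ge2$ and every discount factor there is an exponent $p$ such that the minimax simple regret with budget $n$ is $\tilde\Theta(n^{-1/p})$, and estimating an optimal value within $\varepsilon$ costs $\tilde\Theta(\varepsilon^{-p})$ samples. We do not obtain a closed form for $p$, but we show that finite linear programs determine it to any precision. A planner with linear running time and logarithmic memory comes arbitrarily close to this exponent. The proof shows that the sample complexity of planning is almost multiplicative in the accuracy.

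## 1 Introduction

A *Markov Decision Process* (MDP) consists of a measurable state space $S$, a set $A$ of $K$ actions, and a kernel $P$ that assigns to each pair $(s,a)$ the law of a reward $r\in[0,1]$ and a next state $s'$. Rewards are discounted by a factor $\gamma\in(0,1)$. In *online planning* the kernel is unknown, and the agent can only draw samples from it by calling a *generative model*. After at most $n$ calls, it must recommend an action for its current state or estimate the optimal value of that state. We ask how well this can be done when nothing is assumed about $S$ or $P$.

The question goes back to Kearns, Mansour and Ng [13]. Their `Sparse Sampling` algorithm reaches accuracy $\varepsilon$ with $\varepsilon^{-O(\log 1/\varepsilon)}$ calls, whereas their lower bound is polynomial. Sharp rates were later found for restricted problems. Hren and Munos [12] treated deterministic systems. Bubeck and Munos [8] treated *open-loop* policies, for which the minimax exponent is $\max\{2,\log K/\log(1/\gamma)\}$, and Leurent and Maillard [14] made their algorithm practical with `KL-OLOP`. Open-loop policies, however, cannot react to the states they meet. For closed-loop policies, `TrailBlazer` [10] has a worst-case exponent that grows with the number of possible next states, and `SmoothCruiser` [11] solves a regularised problem. Beck, Jentzen, Kleinberg and Kruse [4] obtained a polynomial bound for general MDPs by multilevel Monte Carlo, leaving the optimal exponent open. Most recently, Belomestny [5,6] found the order of the exponent for known Lipschitz rewards and non-expansive transitions, and its exact value under further regularity. To our knowledge, no planner was known to be optimal for the unrestricted problem, even up to a factor $\varepsilon^{-o(1)}$. Nor was it known that the complexity has a limiting exponent.

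**Contributions.** We give upper and lower bounds for the unrestricted problem that match up to logarithmic factors, for all $K$ and $\gamma$.

- First, we show that planners can be *boosted*. A planner that works at one accuracy yields a planner for all accuracies with almost the same exponent.
- Second, we show that hard problems can be *squared*. Up to logarithmic factors, hardness $n$ at accuracy $\varepsilon$ implies hardness $n^2$ at accuracy $\varepsilon^2$. Together, these two results give a power law with a computable exponent.
- Third, we show that this exponent can be approached in time linear in the budget, without storing a search tree.

Section 2 describes the planner and Section 3 states the rate. Section 4 deals with time and memory, and Section 5 contains the main proof.

### Notations

We fix $K\ge2$ and $\gamma$, and write $D=1/(1-\gamma)$. Logarithms are in base 2. The positive constants $c,C$ depend only on $K,\gamma$ and may change between occurrences. The notation $\tilde\Theta$ hides such constants and such powers of a logarithm. We write $[t]_u$ for the projection of $t$ onto $[-u,u]$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

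Let $\bar r(s,a)$ be the mean reward and let $Pf(s,a)=\mathbb E f(s')$. The optimal values lie in $[0,D]$ and satisfy
$$Q=\bar r+\gamma PV,\qquad V(s)=\max_a Q(s,a).$$

A *planner* is a randomised adaptive algorithm that knows $S$ and the current state $s_0$, and may call the generative model at any pair. It has *accuracy* $\varepsilon$ if, for every kernel, its output is within $\varepsilon$ of $V(s_0)$ with probability at least $2/3$. Let $N(\varepsilon)$ be the least budget that allows accuracy $\varepsilon$ for every $(S,s_0)$. For planners that recommend an action $a(n)$ after at most $n$ calls, the *minimax simple regret* is
$$r_n^*=\sup_{S,s_0}\ \inf_{\text{planner}}\ \sup_P\ \mathbb E\big[V(s_0)-Q(s_0,a(n))\big].$$

## 2 Boosted Closed-Loop Planning

Our planners never inspect states. Call a planner *blind* if it observes only rewards, and makes each call at $s_0$ or at a state returned by an earlier call, which it designates by the index of that call. A blind planner runs on every state space. Let $N_{\rm b}(\varepsilon)\ge N(\varepsilon)$ be the least budget of a blind planner that has accuracy $\varepsilon$ on all of them.

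### 2.1 General structure

Suppose that a function $W$ is within $\delta$ of $V$. Then $V-W$ is the optimal value function for the shaped rewards $\bar r+\gamma PW-W$ [16]. Only actions with a shaped reward of order $\delta$ can be optimal. After clipping and rescaling, estimating $V-W$ is therefore a planning problem of the original kind. Similar refinement steps underlie variance-reduced value iteration in finite MDPs [17].

Let $c_0=\lceil\log(25D)\rceil$. Fix an integer $\ell>c_0$ and a blind planner $\mathcal A$ of accuracy $2^{-\ell}$. Set
$$k=\ell-c_0,\qquad \delta_j=D2^{-j}\quad(j\in\mathbb Z),\qquad m_t=144\,\ell\,4^t(t+1)^4 .$$
Algorithm 1 consists of three procedures. Every run of a procedure uses fresh randomness.

> **Algorithm 1: Boosted Closed-Loop Planning**
>
> $\mathtt{Value}_j(s)$. If $j\le0$, return $0$. Otherwise let $i=j-k$.
> 1. Let $\bar W$ be the average of $4\ell\,4^\ell$ runs of $\mathtt{Value}_i(s)$.
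> 2. Run $\mathcal A$ from $s$ on the generative model $\mathtt{Residual}_i$, a total of $18\ell^2+1$ times. Convert each output $y$ into $[16\delta_iy-8\delta_iD]_{\delta_i}$.
> 3. Return $\bar W$ plus the median of the converted outputs.
>
> $\mathtt{Residual}_j(s,a)$.
> 1. Let $Z=\mathtt{Backup}_j(s,a)-\mathtt{Value}_j(s)$.
> 2. Draw $s'$ by one call at $(s,a)$.
> 3. Return the reward $\frac12+[Z]_{8\delta_j}/(16\delta_j)$ and the state $s'$.
>
> $\mathtt{Backup}_j(s,a)$. If $j\le0$, return the reward of one call at $(s,a)$. Otherwise return the sum, over $i=0,\dots,j$, of the average of $m_{j-i}$ copies of $Y_i$. Each copy draws its own $(r,s')$ at $(s,a)$, and
> $$Y_0=r,\qquad Y_i=\gamma\big(\mathtt{Value}_i(s')-\mathtt{Value}_{i-1}(s')\big)\quad(i\ge1).$$

The procedure $\mathtt{Backup}$ is a multilevel Monte Carlo estimator [9], as used for Bellman equations in [4,6].

### 2.2 Shaping with the mean of an estimator

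Estimating each rescaled shaped reward to accuracy $2^{-\ell}$ would cost a factor of about $4^\ell$ per stage, which would add 2 to the exponent. Algorithm 1 avoids this by shaping with
$$W_j(s)=\mathbb E\,\mathtt{Value}_j(s).$$
This function is never known exactly, but $Z$ is an *unbiased* sample of the corresponding shaped reward. The error of the recursive calls thus becomes ordinary reward noise, which $\mathcal A$ already handles within its budget.

**Proposition 1 (Boosting).** *Suppose that $\mathcal A$ makes at most $n$ calls. Define $\lambda$ by $\lambda^k=C_1\ell^8\max\{n,4^\ell\}$, where $C_1\geq1$ is a suitable absolute constant. For every MDP, state $s$ and $j\ge0$, the procedure $\mathtt{Value}_j(s)$ is blind, makes at most $\lambda^{j+k}$ calls, and satisfies*
$$\|\mathtt{Value}_j(s)-V(s)\|_\ell\le\delta_j.\tag{1}$$

The proof is in Section 5.1.

### 2.3 The base planner

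We obtain $\mathcal A$ from a finite problem. Let $H=H_\ell$ be the least positive integer with $\gamma^HD\le2^{-\ell-1}$. Let $B=B_\ell\ge2$ be the least integer with
$$2(KB)^H\exp\!\big(-B4^{-\ell}/(2D^4)\big)\le1/15.\tag{2}$$
Both $H$ and $\log B$ are $O(\ell)$. Let $\mathcal T_\ell$ be the tree of words of length at most $H$ over $A\times\{1,\dots,B\}$. An *input* $x$ assigns a bit $x_w$ to each non-empty word. Set $v_x(w)=0$ at depth $H$, and
$$v_x(w)=\max_a\frac1B\sum_{i=1}^B\big(x_{w(a,i)}+\gamma v_x(w(a,i))\big)$$
at the other nodes. Write $v_x=v_x(\emptyset)$.

Let $R_\ell$ be the least $n$ such that some randomised algorithm reads at most $n$ bits and, for every $x$, estimates $v_x$ within $2^{-\ell}$ with probability at least $2/3$. Clearly $R_\ell\le|\mathcal T_\ell|=2^{O(\ell^2)}$.

The outputs can be restricted to the finite set of numbers $v_x-2^{-\ell}$. Indeed, an output that is correct for a set of inputs can be replaced by the largest such number over that set. There are then finitely many decision trees of depth $n$, and the existence of a successful mixture of them is a linear feasibility problem. In particular, $R_\ell$ and an optimal algorithm are computable when $\gamma$ is rational.

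**Lemma 1 (Reduction to finite trees).** *For all $\ell\geq1$,*
$$R_\ell\le N(2^{-\ell})\qquad\text{and}\qquad N_{\rm b}(2^{1-\ell})\le5H_\ell R_\ell .$$

*Proof.* Let $M_x$ be the following MDP on $\mathcal T_\ell$. At an internal node $w$, action $a$ yields reward $x_{w(a,i)}$ and next state $w(a,i')$, for independent uniform $i,i'$. Leaves are absorbing with reward zero. The root has value $v_x$, and any call can be simulated by reading at most one bit. This proves the first inequality.

For the second we use the sparse tree of [13]. Given any MDP, label the root by $s_0$. For each child $w(a,i)$ of a node labelled $s_w$, draw $(r,s')$ at $(s_w,a)$. Label the child by $s'$, and draw its bit from the Bernoulli law of mean $r$.

Given $s_w$, the $B$ variables $x_{w(a,i)}+\gamma V(s_{w(a,i)})$ are independent, lie in $[0,D]$, and have mean $Q(s_w,a)$. There are at most $(KB)^H$ pairs $(w,a)$. By Hoeffding's inequality and (2), with probability at least $14/15$ all the corresponding averages are within $2^{-\ell-1}/D$ of their means. Backward induction then gives
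$$|v_x-V(s_0)|\le2^{-\ell-1}+\gamma^HD\le2^{-\ell}.$$

Run an optimal algorithm for $v_x$, generating a node only when it or one of its descendants is read. This is blind and costs at most $H$ calls per bit. Its error is at most $2^{1-\ell}$ with probability at least $3/5$. The median of five runs succeeds with probability greater than $2/3$. ∎

## 3 Sample complexity

**Theorem 1 (Minimax rate).** *For every $K\ge2$ and $\gamma\in(0,1)$ there is a finite exponent $p=p(K,\gamma)\ge\max\{2,\log K/\log(1/\gamma)\}$ such that, for all small enough $\varepsilon$,*
$$\frac{c\,\varepsilon^{-p}}{\log^9(1/\varepsilon)}\ \le\ N(\varepsilon)\ \le\ N_{\rm b}(\varepsilon)\ \le\ \varepsilon^{-p}\log^C(1/\varepsilon).$$
*Moreover, $r_n^*=\tilde\Theta(n^{-1/p})$.*

The lower bounds hold for finite MDPs with known transitions, against planners that may query any state. The upper bounds hold for blind planners on arbitrary state spaces. Hence knowing the transitions, recognising states and querying unvisited states save only logarithmic factors in the worst case.

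**Theorem 2 (Determination of the exponent).** *For all $\ell\ge C$,*
$$\Big|\,p-\frac{\log R_\ell}{\ell}\Big|\le\frac{C\log\ell}{\ell}.$$
*There is an algorithm that, given $K$, a rational $\gamma$ and a rational $\eta>0$, computes $p(K,\gamma)$ within $\eta$.*

As in optimistic planning [8,12,14], the rate improves when few actions are near-optimal. The result also extends to games. Both statements are proved in the Supplementary Material.

**Corollary 1 (Near-optimal branching).** *Fix $\kappa\in\{2,\dots,K\}$ and $0<\Delta<1/2$. Consider the MDPs in which every state has at most $\kappa$ actions with $Q(s,a)\ge V(s)-\Delta$. On this class, value estimation has minimax complexity $\tilde\Theta(\varepsilon^{-p(\kappa,\gamma)})$, with constants that may depend on $\Delta$.*

**Corollary 2 (Two-player games).** *Let $A=A_1\times A_2$ with $|A_1|\ge2$, and replace $\max_a$ by $\max_{a_1}\min_{a_2}$ in the definitions of $V$ and $v_x$. Value estimation then has minimax complexity $\tilde\Theta(\varepsilon^{-p'})$ for some finite $p'\ge2$, and Theorem 2 holds for $p'$.*

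## 4 Time and memory complexity

The planner of Lemma 1 has optimal sample complexity up to logarithmic factors, but constructing it requires solving an enormous linear program. Boosting lets us solve such a program once, at a fixed accuracy. We count unit time for a call, a random draw or an arithmetic operation, and one register for a state or a number.

**Theorem 3 (Time and memory).** *For every $\eta>0$, some instance of Algorithm 1 reaches every accuracy $\varepsilon\le 1/2$ in time $O(\varepsilon^{-p-\eta})$ with $O(\log(1/\varepsilon))$ registers. The same resources suffice for expected simple regret at most $\varepsilon$. The constants depend on $K,\gamma,\eta$.*

*Proof.* Take for $\mathcal A$ the planner of Lemma 1 with index $\ell+1$. By Theorem 2 it makes at most $2^{p\ell}\ell^C$ calls. Since $p\ge2$, we have $\log\lambda\le p+O(\log\ell/\ell)$. Fix $\ell$ so that $\log\lambda\le p+\eta$.

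By (1) and Chebyshev's inequality, $\mathtt{Value}_j$ has accuracy $2\delta_j$. By (1) and Lemma 2 below, $\|\mathtt{Backup}_j(s_0,a)-Q(s_0,a)\|_\ell\le2\delta_j$. The action with the largest backup therefore has expected regret at most $4K\delta_j$. In both cases $j=\log(1/\varepsilon)+O(1)$ suffices. The number of calls is $O(\lambda^j)$, by Proposition 1 and (4) below.

The base planner is now a fixed finite mixture of decision trees, and we may assume that it always makes a call. Every run of a procedure, except those that return $0$ immediately, then performs $O(1)$ operations per call that it makes directly or through $\mathtt{Residual}$. So the running time is linear in the number of calls. The recursion has depth $O(j)$, and each level needs $O(1)$ registers when averages are kept as running sums. ∎

## 5 Proof of Theorems 1 and 2

We first prove Proposition 1. We then prove its converse, Proposition 2, and finally combine the two.

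### 5.1 Boosting a planner

For $q\ge2$, the average $\bar Y$ of $m$ independent copies of $Y$ satisfies
$$\|\bar Y-\mathbb EY\|_q\le2\sqrt{q/m}\,\|Y\|_q.\tag{3}$$
This is the Marcinkiewicz–Zygmund inequality, obtained from symmetrisation, Khintchine's inequality and the triangle inequality in $L^{q/2}$.

We prove (1) for all integers $j$ by induction. It holds for $j\le0$ because $0\le V\le D$. In the next two lemmas, assume that it holds at all states and all indices up to $j$. Write $\delta=\delta_j$, $W=W_j$ and $U=V-W$, so that $|U|\le\delta$.

**Lemma 2 (Unbiased backups).** *The variable $\mathtt{Backup}_j(s,a)$ has mean $(\bar r+\gamma PW)(s,a)$, and is within $\delta$ of its mean in the norm $\|\cdot\|_\ell$.*

*Proof.* For $j\le0$ we have $W=0$ and $\delta\ge1$, so the claim is clear. For $j\ge1$ the means telescope, since $W_0=0$. Comparing both terms of $Y_i$ with $V(s')$ gives $\|Y_i\|_\ell\le\delta_i+\delta_{i-1}=3\delta_i$. The same bound holds for $Y_0$. By (3), the deviation from the mean has norm at most
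$$\sum_{t=0}^j2\sqrt{\ell/m_t}\cdot3\cdot2^t\delta=\sum_{t=0}^j\frac{\delta}{2(t+1)^2}\le\delta.\qquad∎$$

**Lemma 3 (Clipping preserves the residual value).** *Let $\tilde U$ be the optimal value function for the original transitions and the rewards $[Z]_{8\delta}$ formed in $\mathtt{Residual}_j$. Then $|\tilde U-U|\le6D\delta2^{-\ell}$.*

*Proof.* Fix $(s,a)$. By Lemma 2, $Z=\rho+\xi$, where
$$\rho=(\bar r+\gamma PW)(s,a)-W(s),\qquad\mathbb E\xi=0,\qquad\|\xi\|_\ell\le\delta+2\delta=3\delta .$$
The function $\varphi(t)=\mathbb E[t+\xi]_{8\delta}$ is non-decreasing. For $|t|\le2\delta$,
$$|\varphi(t)-t|\le\mathbb E(|\xi|-6\delta)_+\le\frac{\mathbb E|\xi|^\ell}{(6\delta)^{\ell-1}}\le6\delta2^{-\ell}=:\zeta.$$

Put $z_a=\rho+\gamma PU(s,a)$ and $\tilde z_a=\varphi(\rho)+\gamma PU(s,a)$. Since $z_a=Q(s,a)-W(s)$, we have $\max_az_a=U(s)$. We claim that
$$z_a\ge U(s)\Rightarrow\tilde z_a\ge U(s)-\zeta,\qquad z_a\le U(s)\Rightarrow\tilde z_a\le U(s)+\zeta.\tag{$*$}$$
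If $z_a\ge U(s)$, then $\rho\ge-2\delta$, and so $\varphi(\rho)\ge\min\{\rho,2\delta\}-\zeta$. Hence $\tilde z_a\ge\min\{z_a,\delta\}-\zeta\ge U(s)-\zeta$. The other implication is symmetric.

It follows that $|\max_a\tilde z_a-U(s)|\le\zeta$. Thus the Bellman operator of the clipped problem moves $U$ by at most $\zeta$. This operator is a $\gamma$-contraction, so its fixed point is within $D\zeta$ of $U$. ∎

*Proof of Proposition 1.* We establish (1) at index $j+k$. The procedure $\mathtt{Residual}_j$ is the generative model of an MDP with rewards in $[0,1]$ and optimal value $D/2+\tilde U/(16\delta)$. By Lemma 3, each converted output is within $(16+6D)\delta2^{-\ell}$ of $U(s)$ with probability at least $2/3$. It is always within $2\delta$ of $U(s)$.

By Hoeffding's inequality, the median violates the first bound with probability at most $e^{-\ell^2}$. Its error in the norm $\|\cdot\|_\ell$ is therefore at most $(16+6D)\delta2^{-\ell}+2\delta e^{-\ell}$. Applying (3) to $\mathtt{Value}_j(s)-V(s)$ gives $\|\bar W-W(s)\|_\ell\le\delta2^{-\ell}$. The total error is at most $25D\delta2^{-\ell}\le\delta_{j+k}$, which proves (1).

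Let $u_j$ and $u'_j$ be the maximal numbers of calls made by $\mathtt{Value}_j$ and $\mathtt{Backup}_j$. We show by induction that $1+u_j\le\lambda^{j+k}$ for $j\ge-k$. This is clear for $j\le0$. Since $\lambda^k\ge4^\ell$ and $k<\ell$, we have $\lambda\ge4e^{1/\ell}$. If the claim holds up to $j\ge1$, then
$$u'_j\le\sum_{t=0}^j2m_t\lambda^{j-t+k}\le288\,\ell\,\lambda^{j+k}\sum_{t\ge0}(t+1)^4e^{-t/\ell}=O(\ell^6)\lambda^{j+k},\tag{4}$$
with an absolute constant. The final bound also holds for $-k\le j\le0$, where $u'_j=1$. Consequently,
$$1+u_{j+k}\le1+4\ell4^\ell u_j+(18\ell^2+1)\,n\,(1+u_j+u'_j)\le C_1\ell^8\max\{n,4^\ell\}\,\lambda^{j+k}=\lambda^{j+2k}.$$
Blindness is immediate from the description of the procedures. ∎

### 5.2 Squaring a hard problem

Estimating a Bernoulli mean is a special case of planning. With Lemma 1, this gives for large $\ell$
$$N_{\rm b}(2^{-\ell})\ge c4^\ell,\qquad R_\ell\ge c4^\ell/\ell.\tag{5}$$

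**Proposition 2 (Squaring).** *There is a constant $C_2$ such that, for all large $\ell$, the integer $\ell'=2\ell+\lceil C_2\log\ell\rceil$ satisfies $R_{\ell'}\ge R_\ell^2/\ell^4$.*

The plan is to replace each bit of the tree problem by a planning problem whose value encodes that bit. This requires two properties. The value must be an exact affine function of the bit, and an incomplete exploration must reveal almost nothing about the bit.

For a partial Boolean function $f$, let $\mathsf R(f)$ be its randomised query complexity with error $1/3$. We use the following result, also obtained by Ben-David and Blais [7].

**Fact** (Bassilakis et al. [3, Theorem 1]). *There is an absolute $c_*>0$ with the following property. For every non-constant partial Boolean function $f$, there are distributions $\mu_0$ on $f^{-1}(0)$ and $\mu_1$ on $f^{-1}(1)$ such that guessing a uniform bit $b$ with error at most $1/3$, given query access to any number of independent samples from $\mu_b$, requires at least $c_*\mathsf R(f)$ queries.*

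For $\theta\in\mathbb R$, define the partial function $f_\theta$ by $f_\theta(x)=0$ if $v_x\le\theta$ and $f_\theta(x)=1$ if $v_x\ge\theta+2^{-\ell}$.

**Lemma 4 (A hard threshold).** *For large $\ell$, some $\theta$ satisfies $\mathsf R(f_\theta)\ge cR_\ell/\ell^2$.*

*Proof.* Regard either answer as correct outside the domain of $f_\theta$. A correct answer 1 then implies $v_x>\theta$, and a correct answer 0 implies $v_x<\theta+2^{-\ell}$.

Perform a binary search on the multiples of $2^{-\ell}$ between $-2^{-\ell}$, where the answer is 1, and $\lceil D\rceil$, where it is 0. After $O(\ell)$ tests we find $\theta$ with answer 1 such that $\theta+2^{-\ell}$ has answer 0. If all answers are correct, $\theta+2^{-\ell}$ is within $2^{-\ell}$ of $v_x$. Taking a majority of $O(\ell)$ runs for each test ensures this with probability $2/3$. Hence $R_\ell\le C\ell^2\max_\theta\mathsf R(f_\theta)$. ∎

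A *system* is a finitely supported distribution over finite rooted MDPs with rewards in $\{0,1\}$. A blind planner interacts with one draw from it. The *transcript* lists the calls and the observed rewards. Two systems $\mathcal M_0,\mathcal M_1$ form a *$(g,T,\alpha)$-pair* if:

- for some $v$ and some $g'\ge g$, every MDP in the support of $\mathcal M_b$ has root value $v+g'b$;
- for every blind planner with at most $T$ calls, the two transcript laws are within $\alpha$ in total variation.

**Lemma 5 (Exact encoding of a bit).** *For large $\ell$ there is a $(\gamma2^{-\ell},T,1/8)$-pair, where $T$ is an integer with $cR_\ell/\ell^2\le T\le R_\ell$.*

*Proof.* Apply the Fact to the function of Lemma 4. Let $\mathcal M_b$ be the following single MDP. At the root, every action gives reward zero, draws $x\sim\mu_b$, and moves to the root of $M_x$. Its value is $\gamma\mathbb E_{\mu_b}v_x$, so the two values differ by at least $\gamma2^{-\ell}$.

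A blind planner with $T$ calls can be simulated with $T$ queries to independent samples from $\mu_b$. Each call at the root starts a new sample, and each other call reads at most one bit. If the transcript laws were more than $1/8$ apart, a constant number of repetitions would identify $b$ with error at most $1/3$. The Fact excludes this for $T=\lfloor cR_\ell/\ell^2\rfloor$ with $c$ small enough. By (5), the rounding loses at most a factor 2. ∎

We next reduce the information leaked by an incomplete exploration. Inserting a parity between an outer and an inner problem is a device of Anshu et al. [2]. The product bound below is a form of the indistinguishability amplification of Maurer, Pietrzak and Renner [15]. What we need in addition is that one Bellman backup can compute a parity exactly.

**Lemma 6 (Parity in one step).** *If a $(g,T,\alpha)$-pair exists, then so does a $(\gamma g/2,T,4\alpha^2)$-pair.*

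*Proof.* Let $\mathcal P_\beta$ consist of independent draws from $\mathcal M_\beta$ and $\mathcal M_{1-\beta}$, in that order. To encode $b$, choose bits $\beta,\beta'$ uniformly subject to $\beta\oplus\beta'=b$. Then draw $(X_1,X_2)\sim\mathcal P_\beta$ and $(X_1',X_2')\sim\mathcal P_{\beta'}$ independently.

Add a new root with zero rewards. Action 1 moves to the root of $X_1$ or of $X_2'$, with probability $1/2$ each. Every other action moves in the same way to the root of $X_2$ or of $X_1'$. The new root has value
$$\gamma\Big(v+\frac{g'}2\max\{1+\beta-\beta',\,1-\beta+\beta'\}\Big)=\gamma\Big(v+\frac{g'}2\Big)+\frac{\gamma g'}2\,b .$$

To bound the distance, give the planner direct blind access to the four components, which can only help it. We may assume that it is deterministic and makes exactly $T$ calls.

For a transcript $\tau$ of calls to two components, let $\mathcal P_\beta(\tau)$ be the probability of observing its rewards when its calls are made. Put $\Gamma(\tau)=|\mathcal P_1(\tau)-\mathcal P_0(\tau)|$. Define $F(\tau)=\Gamma(\tau)$ if $\tau$ has length $T$, and for shorter $\tau$,
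$$F(\tau)=\max_{\text{next call }q}\ \sum_{y\in\{0,1\}}F(\tau,q,y).$$
The triangle inequality gives $F\ge\Gamma$. Also, $F(\emptyset)$ is twice the largest total variation distance between $\mathcal P_0$ and $\mathcal P_1$ achievable with $T$ calls. Changing one component at a time gives $F(\emptyset)\le4\alpha$.

Split the planner's transcript into its part $\tau$ on $(X_1,X_2)$ and its part $\tau'$ on $(X_1',X_2')$. Consider the sum of $F(\tau)F(\tau')$ over all transcripts consistent with the planner after $t$ calls. Each call extends just one of the two parts, so by the definition of $F$ this sum is non-increasing in $t$. It is thus at most $16\alpha^2$ at the end.

Given $\beta,\beta'$, a final transcript has probability $\mathcal P_\beta(\tau)\mathcal P_{\beta'}(\tau')$. Its probabilities under $b=0$ and $b=1$ therefore differ by $\frac12\Gamma(\tau)\Gamma(\tau')$. The total variation distance is at most $\frac14\cdot16\alpha^2$. ∎

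**Lemma 7 (Grafting).** *If a $(g,T,\alpha)$-pair exists with $T\ge1$ and $TR_\ell\,\alpha\le1/15$, then*
$$3N_{\rm b}\big(\gamma g2^{-\ell}/H_\ell\big)\ge TR_\ell .$$

*Proof.* Write $H=H_\ell$. Given an input $x$, attach to each non-empty word $w$ an independent draw $G_w\sim\mathcal M_{x_w}$. Build an MDP from these components and the words of length less than $H$. At a word $w$ of length $h$, action $a$ gives reward zero and picks a uniform child $w'=w(a,i)$. With probability $1/(H-h)$ the next state is the root of $G_{w'}$, and otherwise it is $w'$.

We claim that
$$V(w)=\frac{\gamma g'}{H-h}\,v_x(w)+o_h,\tag{6}$$
where $o_h$ is a known number, independent of $x$ and $w$. For $h=H-1$ this holds with $o_h=\gamma v$. If it holds at depth $h+1$, then the child $w'$ contributes
$$\gamma\Big(\frac{v+g'x_{w'}}{H-h}+\frac{H-h-1}{H-h}V(w')\Big)=\frac{\gamma g'}{H-h}\big(x_{w'}+\gamma v_x(w')\big)+o_h$$
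for a suitable $o_h$. Averaging over $i$ and maximising over $a$ proves (6). Hence an estimate of the root value within $\gamma g2^{-\ell}/H$ determines $v_x$ within $2^{-\ell}$.

Suppose that the lemma fails. Taking a median of three runs, we get a blind planner that produces such an estimate with probability at least $20/27$ and makes at most $n<TR_\ell$ calls. We simulate it with query access to $x$.

Calls at words do not depend on $x$ and need no query. We answer the first $T$ calls inside each $G_w$ according to $\mathcal M_0$. If a further call is made there, we read $x_w$. From then on we answer according to $\mathcal M_{x_w}$, conditioned on the transcript of that component. If this transcript has probability zero, we answer zero. The simulation reads at most $n/(T+1)<R_\ell$ bits.

To compare it with the true experiment, fix $x$ and order the components by the time of their first call. Let $\mathcal E_i$ be the experiment in which the first $i$ components are simulated and the others are genuine. Then $\mathcal E_0$ is the true experiment and $\mathcal E_n$ is the simulation.

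The experiments $\mathcal E_{i-1}$ and $\mathcal E_i$ agree until the first call to the $i$th component. Condition on the history up to that moment, which fixes its word $w$. The two experiments differ only in whether the first $T$ calls to $G_w$ are answered by $\mathcal M_{x_w}$ or by $\mathcal M_0$, because later answers follow the same conditional law in both. Everything else can be generated internally by a randomised blind planner with $T$ calls. So the two outputs are within $\alpha$ in total variation.

The simulation therefore estimates $v_x$ within $2^{-\ell}$ with probability at least $20/27-n\alpha>2/3$, for every $x$. This contradicts the definition of $R_\ell$. ∎

*Proof of Proposition 2.* Start with the pair of Lemma 5 and apply Lemma 6 a total of $t$ times. The quantity $4\alpha$ starts at $1/2$ and is squared each time. We obtain a pair with the same $T$ and with
$$g=\gamma(\gamma/2)^t2^{-\ell},\qquad\alpha\le2^{-2^t}.$$
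Choose the least $t$ with $2^{2^t}\ge15R_\ell^2$. Since $R_\ell\le2^{O(\ell^2)}$, we have $t=O(\log\ell)$. Hence $\gamma g2^{-\ell}/H_\ell\ge2^{1-\ell'}$ if $C_2$ is large enough. Lemmas 1 and 7 give
$$15H_{\ell'}R_{\ell'}\ge3N_{\rm b}(2^{1-\ell'})\ge TR_\ell\ge cR_\ell^2/\ell^2 .$$
As $H_{\ell'}=O(\ell)$, the claim follows for large $\ell$. ∎

### 5.3 Combining the two bounds

Define
$$p=\limsup_{\varepsilon\to0}\frac{\log N_{\rm b}(\varepsilon)}{\log(1/\varepsilon)}.$$
By (5), $p\ge2$. Detecting a single unit reward hidden at depth $h$ of a deterministic $K$-ary tree takes $\Omega(K^h)$ calls, and that reward changes the root value by $\gamma^h$. So $p\ge\log K/\log(1/\gamma)$, as in [13].

**Lower bound.** Apply Proposition 1 to an optimal blind planner of accuracy $2^{-\ell}$, which exists by Lemma 1. Since $\mathtt{Value}_j$ has accuracy $2\delta_j$, letting $j\to\infty$ gives $p\le\log\lambda$. Thus $p$ is finite and
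$$2^{p(\ell-c_0)}\le C_1\ell^8\max\{N_{\rm b}(2^{-\ell}),4^\ell\}.\tag{7}$$
By (5) and Lemma 1, it follows that for all large $\ell$,
$$R_\ell\ge c\,2^{p\ell}/\ell^9.\tag{8}$$

**Upper bound.** Put $e_\ell=\log R_\ell-p\ell$. Proposition 2 gives $e_{\ell'}\ge2e_\ell-C\log\ell$. Set $\ell_0=\ell$ and $\ell_{t+1}=\ell_t'$. Then $\ell_t\ge2^t\ell$, so the product $\prod_t(1+O(\log\ell_t/\ell_t))$ is bounded, and $\ell_t\le C2^t\ell$. Iterating gives
$$e_\ell\le2^{-t}e_{\ell_t}+C\sum_{i<t}2^{-i}\log\ell_i\le2^{-t}e_{\ell_t}+C\log\ell .$$
Since $R_m\le N_{\rm b}(2^{-m})$, the definition of $p$ gives $\limsup_m e_m/m\le0$. Hence $\limsup_t2^{-t}e_{\ell_t}\le0$, and
$$R_\ell\le2^{p\ell}\ell^C.\tag{9}$$

Inequalities (8) and (9), with Lemma 1, give the bounds on $N$ and $N_{\rm b}$ in Theorem 1. They also give the inequality in Theorem 2. All constants and thresholds above can be computed from $K$, $\gamma$, the absolute constant $c_*$, and an upper bound on $p$. Such a bound is provided by (7) and Lemma 1 with $\ell=c_0+1$. Since $R_\ell$ is computable for rational $\gamma$, Theorem 2 follows.

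**Simple regret.** The number $Q(s_0,a)$ is the value of a new root at which every action behaves like $a$ at $s_0$. By taking medians, $C\log(1/\varepsilon)N_{\rm b}(\varepsilon)$ calls estimate all $K$ of these numbers within $\varepsilon$, with probability at least $1-\varepsilon$. The empirically best action has expected regret at most $(2+D)\varepsilon$. Thus $r_n^*=\tilde O(n^{-1/p})$.

Conversely, take $\theta$ from Lemma 4. As $f_\theta$ is non-constant, $\theta+2^{-\ell-1}\in[0,D]$. Consider a root with zero rewards, at which action 1 leads to $M_x$ and all other actions lead to an absorbing state of value $\theta+2^{-\ell-1}$. On the domain of $f_\theta$, action 1 is optimal exactly when $f_\theta(x)=1$, and a wrong choice costs at least $\gamma2^{-\ell-1}$.

A planner with worst-case expected regret below $\gamma2^{-\ell}/6$ therefore computes $f_\theta$ with error below $1/3$. By Lemma 4 and (8), its budget is at least $c2^{p\ell}/\ell^{11}$. Hence $r_n^*\ge c(n\log^{11}n)^{-1/p}$ for large $n$. This completes the proof of Theorem 1. ∎

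## 6 Conclusion

Closed-loop planning in arbitrary state spaces has a single exponent $p(K,\gamma)$ that governs value estimation, simple regret and running time. It is determined by finite problems, because both algorithms and hard instances compose with only logarithmic losses. The result does not give a closed form for $p$. The linear programs are also far too large to solve in practice, and the constants are large when $\gamma$ is close to 1. Finding a simple base planner with a near-optimal exponent is the natural next step.

## Supplementary Material

### A. Proof of Corollary 1

Let $\varepsilon'=\varepsilon/(2D^2)$. At any state $s$, we can estimate all action values within $\Delta/2$, with probability at least $1-\varepsilon'$, using $O(\log(1/\varepsilon))$ calls. Let $L(s)$ list the $\kappa$ actions with the largest estimates. When the estimates are accurate, any action ranked at least as high as a given optimal action is $\Delta$-optimal. There are at most $\kappa$ such actions, so $L(s)$ contains an optimal action.

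Consider the MDP with $\kappa$ actions and states $(s,L)$, in which action $i$ plays the $i$th entry of $L$ and a fresh list is drawn at the next state. Its value at $(s,L)$ is at most $V(s)$. If $L$ contains an optimal action, that value is at least $V(s)-\varepsilon'D^2$. Indeed, playing the best listed action loses at most $\varepsilon'D$ in expectation at each later step. Apply Theorem 1 to this MDP from $(s_0,L(s_0))$ with accuracy $\varepsilon/2$, and take a median of three runs. This proves the upper bound.

For the lower bound, take any MDP with $\kappa$ actions and replace each reward $r$ by $(1+r)/2$. Add $K-\kappa$ actions with reward zero and the transitions of action 1. They are suboptimal by at least $1/2$, so the new MDP belongs to the class. Its value is $(D+V)/2$, and Theorem 1 applies. ∎

### B. Proof of Corollary 2

The proofs concerning value estimation use three properties of the maximum, and $\max_{a_1}\min_{a_2}$ has all of them.

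1. It is 1-Lipschitz for the supremum norm and commutes with increasing affine maps. This is used in Lemmas 1, 3 and 7, and to rescale rewards in Proposition 1.
2. If its value on $(z_a)$ is $U(s)$, then $(*)$ puts its value on $(\tilde z_a)$ within $\zeta$ of $U(s)$. For games, some row has all entries $z_a\ge U(s)$, and every row has an entry $z_a\le U(s)$. The two implications in $(*)$ give the two required bounds.
3. It can express the maximum of two numbers, as needed in Lemma 6. It suffices to let the transition depend only on $a_1$.

The bound (5) uses instances in which all actions are identical, so it also holds. Propositions 1 and 2, and the derivation of (8) and (9), are therefore unchanged. ∎
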